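# Worst-Case Optimal Cost-Blind Sharing Rules for Strategic Investment in Virtual Renewable Energy Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

A virtual Renewable Energy Community (REC) earns a tariff on the hourly minimum of its total demand and total generation. We ask how to share this incentive among $n\ge2$ members who choose their plants selfishly and simultaneously. Demands are given, and the coordinator reads individual meters but does not know costs. Technologies and plant sizes are arbitrary, and plants may be indivisible.

We score a rule by the largest $\gamma$ such that, in every Nash equilibrium of every community, the members earn at least what full cooperation would give them at $\gamma$ times the tariff. Among rules that distribute exactly the incentive in nonnegative payments, we determine the best score and give explicit rules attaining it.

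When all members can invest, the best score is $1/2,\ 13/21,\ 5/8,\dots$ for $n=2,3,4,\dots$. For even $n$, it is the probability that a random permutation of $n$ objects has a fixed point. In the same setting, fixed shares score at most $1/n$, while pro rata sharing, the hourly Shapley value and all hourly core allocations score zero. If the guarantee must also hold for every subgroup that could secede and redesign its plants, the best score is exactly $1/2$. It exceeds $1-1/e$ when investors have no demand of their own.

## 1 Introduction

Under the virtual framework adopted in Italy, the members of a REC keep trading all their electricity with the grid. What ties them together is a single payment, proportional to the energy that they produce and consume within the same hour. The division of this payment determines which plants are built and whether members wish to stay.

Awerkin, Falbo and Vargiolu [1] study this interaction for a household and a biogas producer. A coordinator who knows their costs selects a fixed share by Nash bargaining, and the two members then choose capacities noncooperatively. The authors point to the general problem of finding a fair and effective rule, and observe that it becomes harder as members grow in number and diversity.

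Two obstacles appear in the general problem. First, fixed shares dilute the reward for investing, while rules based on output can let an expensive plant crowd out a cheap one. Second, the consumers are often investors too. Money withheld from producers must then go to someone whose own investment it distorts.

We give an exact worst-case solution for a coordinator who does not know costs. It covers any number of members and does not require any of them to be small. We keep two assumptions of [1]: demand is exogenous and investments are simultaneous. We also require each member's generation to be metered.

Section 2 discusses earlier work, and Section 3 describes the individual decision. Section 4 formulates and solves the coordinator's problem. Section 5 compares the optimal rules with familiar ones, and Section 6 concludes. Proofs are in the Appendix.

## 2 Bibliography review

Much of the literature on energy communities uses cooperative games. The Shapley value is applied in [2, 3], and stable allocations of a joint investment are studied in [4]. On the noncooperative side, [1] optimizes a fixed share, and [5] designs a budget-balanced market maker for the power flows of prosumers.

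The conflict between efficiency and budget balance goes back to Holmström [6], whose remedy is an outside party that absorbs the residual. Moulin [7] shows that, for a convex cost shared by $n$ users, the two properties are compatible only for polynomials of degree below $n$. We borrow from that literature the use of rebates that depend only on the other members' actions. Mechanisms that ask for reports, such as [8], are outside our scope.

The closest mathematical results concern utility design. Vetta [9] proves a factor $1/2$ for the total welfare of valid utility games. Gairing [10] finds the optimal factor for covering games, written $1-1/L_m$ below; see also [11]. His players contribute identical units, have no private costs, and need not receive the whole value. Filmus and Ward [12] construct a related potential for submodular maximization. Sviridenko, Vondrák and Ward [13] obtain algorithmic guarantees of our form, which discount the value and leave the cost unchanged. Limitations of budget-balanced designs are studied in [14].

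Our equilibrium arguments use Roughgarden's smoothness method [15] and its extension to private information [16, 17].

### 2.1 Main contribution

Theorem 4.7 gives the optimal guarantees for efficiency and for stability in three classes of communities. To our knowledge, two parts are new.

The first is the exact efficiency guarantee when every member is strategic and the whole incentive must be distributed. It lies within $1/(n+1)!$ of $1-1/e$. By this measure, an outside residual claimant is valuable with two investors and almost worthless with five.

The second is a rule under which every equilibrium protects every subgroup, with the optimal factor $1/2$, when members both consume and invest. The subgroup's alternative includes full cooperation and a new choice of plants.

For communities with a pure consumer, the efficiency constant and the price coefficients are Gairing's. We extend them to unequal outputs and private costs, and show that they protect every subgroup when investors have no demand.

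## 3 Optimal individual investment decision

Let $N=\{1,\dots,n\}$. As in [1], $Z>0$ is the tariff, $r>0$ is the discount rate and $\tau>0$ is the random lifetime of the incentive. For a process $X$, put
$$\langle X\rangle:=Z\,\mathbb E\int_0^\tau e^{-rt}X(t)\,dt,\qquad H:=\langle1\rangle .$$

Member $i$ has an exogenous demand process $d_i\ge0$ with $\langle d_i\rangle<\infty$. At time $0$ it selects a *plan* $(g_i,c_i)$ from a *menu* $\mathcal A_i$ that contains $(0,0)$. Here $g_i\ge0$ is a generation process. The *net cost* $c_i\in\mathbb R$ is the expected discounted investment and fuel cost, less market revenue.

Generation may react to weather, prices and demand, but not to the plans of other members. In [1], a plan is a constant output in $[0,\theta_i]$ with a linear net cost. Our menus also allow intermittent generation, fixed costs and a turbine that is switched on and off.

Outside a community there is no incentive, so member $i$ earns $J_i^0=\sup_{\mathcal A_i}(-c_i)$. We omit electricity bills, since no decision affects them.

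## 4 A model for virtual Renewable Energy Communities with $n$ members

### 4.1 Sharing rules and investment decisions

Capital letters denote totals: $D_S=\sum_{i\in S}d_i$, $G_S=\sum_{i\in S}g_i$, $D=D_N$ and $G=G_N$. A *sharing rule* is a measurable function $\varphi$ of the current readings $d,g\in\mathbb R^n_+$ such that
$$\varphi_i(d,g)\ge0,\qquad \sum_{i\in N}\varphi_i(d,g)=\min(D,G).$$
We usually suppress $d$. The rule is *cost-blind*: it depends neither on the menus nor on the law of any process. The profit of member $i$ is
$$J_i=\langle\varphi_i(g)\rangle-c_i .$$
Since payments are nonnegative, each member earns at least $J_i^0$ in equilibrium.

The coordinator knows the set $I$ of members able to invest, and $m:=|I|\ge2$. The others are *pure consumers*, whose only plan is $(0,0)$. We distinguish three classes of communities.

- **Class A.** Every member can invest, so $m=n$. Demands are arbitrary.
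- **Class B.** There is at least one pure consumer. Demands are arbitrary.
- **Class C.** There is at least one pure consumer, and investors have no demand.

The community of [1] belongs to class A with $n=2$.

A group $S$ that cooperated on its own under the tariff $\gamma Z$ could earn
$$W_\gamma(S):=\sup\Big\{\gamma\,\langle\min(D_S,G_S)\rangle-\sum_{i\in S}c_i\ :\ (g_i,c_i)\in\mathcal A_i,\ i\in S\Big\}.$$
A rule is **$\gamma$-stable** in a class if, for all demands and menus in that class, every pure or mixed Nash equilibrium satisfies
$$\sum_{i\in S}\mathbb E J_i\ \ge\ W_\gamma(S)\qquad\text{for all }S\subseteq N. \tag{1}$$
It is **$\gamma$-efficient** if (1) always holds for $S=N$. Equilibria are understood to have well-defined, finite expected profits. The coordinator seeks the largest $\gamma$.

Under a $\gamma$-stable rule, no group gains by seceding if breakaway communities receive the tariff $\gamma Z$. Equivalently, the tariff $Z/\gamma$ gives every group of selfish members at least what it could earn by cooperating under the tariff $Z$. We discount the tariff because no rule guarantees a positive fraction of the net surplus $W_1(N)$; see Proposition 5.1.

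### 4.2 Lower-level problem: equilibria among the members

Equilibria cannot be computed explicitly at this level of generality. Their worst case, however, is described exactly by an inequality for a single hour.

**Lemma 4.1.** *A rule is $\gamma$-stable in a class if and only if*
$$\sum_{i\in S}\varphi_i(y_i,g_{-i})\ \ge\ \gamma\min(D_S,Y_S) \tag{2}$$
*for all $S$, all demand vectors $d$, and all output vectors $g,y$ allowed in that class. It is $\gamma$-efficient if and only if (2) always holds for $S=N$.*

*In either case, the guarantee extends to coarse correlated equilibria. It also extends to Bayes–Nash equilibria, with $\mathbb E W_\gamma(S)$ on the right of (1), when menus are determined by private types that take finitely many values and are independent of each other and of the exogenous processes.*

**Proof.** See Appendix. ∎

### 4.3 Upper-level problem: optimal rules for the coordinator

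#### 4.3.1 Preliminary results

Define
$$e_k:=\sum_{j=0}^k\frac1{j!},\qquad s_k:=\sum_{j=0}^k\frac{(-1)^j}{j!},\qquad L_m:=e_{m-1}+\frac1{(m-1)\,(m-1)!},$$
and
$$\gamma_n:=1-\max\Big\{s_n,\ \frac{1-s_n}{L_n-1}\Big\}. \tag{3}$$

The usual tail estimates give $L_n>e$ and $|s_n-1/e|\le1/(n+1)!$. Hence $|\gamma_n-(1-1/e)|\le1/(n+1)!$. For even $n$ we have $s_n>1/e$, so $s_nL_n>1$ and $\gamma_n=1-s_n$. This is the probability that a random permutation of $n$ objects has a fixed point.

**Lemma 4.2.** *Let either* (i) *$\gamma=1-1/L_m$, or* (ii) *$m=n$ and $\gamma=\gamma_n$. Put $\delta=1-\gamma$ and*
$$f_k:=(k-1)!\,(1-\delta e_{k-1}),\qquad 1\le k\le m,$$
*except that in case* (ii) *the amount $(n-1)!\,(\delta-s_n)$ is added to $f_n$. Put $\rho_0:=0$ and $\rho_k:=1-kf_k$ for $k\ge1$. Then all $f_k$ and $\rho_k$ are nonnegative, and*
$$\rho_k+f_l\ge\gamma\qquad\text{for }0\le k\le m,\quad l\in\{k,k+1\}\cap\{1,\dots,m\}. \tag{4}$$
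*In case* (ii) *there are also $b_0,\dots,b_{n-1}\ge0$ with*
$$(n-k)\,b_k+k\,b_{k-1}=\rho_k,\qquad 0\le k\le n, \tag{5}$$
*where terms with a zero coefficient are omitted.*

**Proof.** See Appendix. ∎

#### 4.3.2 A rule for efficiency

All payments vanish when $D=0$, so let $D>0$. For $i\in I$ put $x_i:=\min(g_i/D,1)$. Let $B_i$ be independent Bernoulli variables with means $x_i$, and set $K:=\sum_{i\in I}B_i$ and $K_i:=K-B_i$. The **lottery rule** is defined as follows.

In class A, use case (ii) of Lemma 4.2 and pay
$$\varphi_i:=\min(g_i,D)\,\mathbb E f_{K_i+1}+D\,\mathbb E b_{K_i}+\frac1n\Big[\min(D,G)-D\,\mathbb P(K\ge1)\Big]. \tag{6}$$

In classes B and C, use case (i) and pay each investor only the first term of (6). The pure consumers share the remainder in proportion to their demands, or equally if these are all zero.

**Proposition 4.3.** *The lottery rule is a sharing rule. It is $\gamma_n$-efficient in class A, $(1-1/L_m)$-efficient in class B and $(1-1/L_m)$-stable in class C. If the menus are compact for the norm $\langle|g|\rangle+|c|$, a pure Nash equilibrium exists.*

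**Proof.** See Appendix. ∎

**Remark 4.4.** No lottery is actually drawn, and the expectations are polynomials in the $x_j$. The first term of (6) pays for output at a price that member $i$ cannot influence. The second is a rebate that it cannot influence either. The third returns what is left.

#### 4.3.3 A rule for stability

Rule (6) ignores who consumes the energy, whereas stability requires attention to individual demands. For $D>0$ and $j,k\in N$, let
$$h_{jk}:=\Big(1-\frac{G_{N\setminus\{j,k\}}}{D}\Big)^+ .$$
This is the fraction of demand left uncovered without the plants of $j$ and $k$. When $j=k$, only one plant is removed. Put
$$F_k(x):=\max\Big\{\sum_{j\in N}w_jh_{jk}\ :\ 0\le w_j\le d_j,\ \sum_jw_j\le x\Big\},$$
$$\psi_k:=\tfrac12\big[d_k(1-h_{kk})+F_k(g_k)\big].$$
The **half rule** is
$$\varphi_k:=\psi_k+\frac1n\Big[\min(D,G)-\sum_{j\in N}\psi_j\Big]. \tag{7}$$

**Proposition 4.5.** *The half rule is a sharing rule, and it is $\frac12$-stable in all three classes. If the menus are compact as above, a mixed Nash equilibrium exists.*

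**Proof.** See Appendix. ∎

**Remark 4.6.** As a consumer, a member receives half the tariff on the fraction of its demand that the others would cover. As a producer, it assigns its output to the demands with the largest shortfalls. A consumer's own plant is ignored in computing its shortfall, which prevents that plant from shutting out a cheaper supplier. Rules (6) and (7) both treat members symmetrically.

#### 4.3.4 Solution of the coordinator's problem

**Theorem 4.7.** *In the model of Section 4.1, with $m\ge2$ investors and unrestricted menus, the largest $\gamma$ for which a $\gamma$-efficient or a $\gamma$-stable sharing rule exists is as follows.*

| Class | Efficiency | Stability |
|---|---|---|
| A: all $n$ members can invest | $\gamma_n$ | $1/2$ |
| B: at least one pure consumer | $1-1/L_m$ | $1/2$ |
| C: investors have no demand | $1-1/L_m$ | $1-1/L_m$ |

*The half rule attains the stability values in classes A and B. The lottery rule attains the other four values.*

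**Proof.** See Appendix. ∎

The upper bounds use only constant processes and do not assume symmetry. They therefore also apply to rules that use the whole history of readings or favor particular members.

These bounds concern the worst equilibrium. With private information and unrestricted $m$, selecting a better equilibrium cannot raise the guarantee above $1-1/e$ either. The argument is the familiar correlation gap [18].

**Proposition 4.8.** *For every $\gamma>1-1/e$ there is a class C community with independent private types such that $\sum_i\mathbb EJ_i<\mathbb EW_\gamma(N)$ under every sharing rule and every profile of independent strategies, whether or not it is an equilibrium.*

**Proof.** See Appendix. ∎

## 5 Model application

### 5.1 Small communities

The optimal efficiency guarantees converge quickly.

| Number of investors | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| No pure consumer | 0.5000 | 0.6190 | 0.6250 | 0.6315 | 0.6319 |
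| With a pure consumer | 0.6667 | 0.6364 | 0.6327 | 0.6322 | 0.6321 |

For $n\le4$, the coefficients of (6) are the following.

| $n$ | $(f_1,\dots,f_n)$ | $(b_0,\dots,b_{n-1})$ |
|---|---|---|
| 2 | $(1,0)/2$ | $(0,1)/2$ |
| 3 | $(13,5,4)/21$ | $(0,4,3)/21$ |
| 4 | $(5,2,1,0)/8$ | $(0,1,1,2)/8$ |

For $n=2$, formula (6) reduces to $\varphi_i=\frac12\min(D,G)$. Thus the equal split is an optimal cost-blind rule for two investing members. It is close to the share $0.4765$ that [1] obtains from Italian cost data.

Admitting one household that cannot invest raises the optimal efficiency guarantee from $1/2$ to $2/3$, however small its demand. Pure consumers therefore help in a second way, besides the added demand emphasized in [1]: they can absorb payments without distorting any investment.

### 5.2 Comparison with familiar rules

A *fixed-share* rule pays $\beta_i\min(D,G)$ to member $i$. A *pro rata* rule divides a fixed fraction $\beta$ of the incentive in proportion to demand, and the rest in proportion to generation.

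**Proposition 5.1.** *In class A:*

1. *a fixed-share rule is not $\gamma$-efficient for any $\gamma>1/n$;*
2. *a pro rata rule is not $\gamma$-efficient for any $\gamma>0$;*
3. *a rule with $\varphi_i\ge\min(d_i,g_i)$ is not $\gamma$-efficient for any $\gamma>0$. This covers the Shapley value and every core allocation of the hourly game $S\mapsto\min(D_S,G_S)$;*
4. *no rule guarantees a positive fraction of $W_1(N)$ in every equilibrium.*

**Proof.** See Appendix. ∎

The improvement is visible with the linear costs of [1]. Take a constant total demand $1$ and twenty members, each with maximal capacity $1/20$ and net unit cost $H/4$. Cooperation yields $0.75H$.

Under fixed shares, only members with $\beta_i\ge1/4$ invest. Total profit is then at most $0.15H$, even if the coordinator knows the costs. Under the lottery rule, every equilibrium yields at least $(\gamma_{20}-1/4)H>0.38H$.

## 6 Conclusions

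For exogenous demand and simultaneous investment, we have determined the best worst-case guarantees of cost-blind sharing rules, measured against cooperation at a reduced tariff. The guarantees stay at or above $1/2$ whatever the number, size and technology of the members. Exact budget balance costs almost no efficiency beyond the smallest communities. Protecting every subgroup limits the guarantee to $1/2$ when investors may also consume.

Three limitations remain. Our upper bounds use indivisible plants, so the constants need not be optimal if only divisible plants with convex costs are allowed. In classes A and B, the two optima are attained by different rules, and we have not determined the frontier between them. Finally, storage and load shifting make demand strategic and are not covered.

## A Appendix

### A.1 Proofs

We write $\mathbf 1_A$ for the vector with entries $1$ on $A$ and $0$ elsewhere, and $\mathbf 1_i$ for $\mathbf 1_{\{i\}}$.

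**Proof of Lemma 4.1.** Suppose that (2) holds for $S$, and fix plans $(y_i,c_i')$ for $i\in S$. In a Nash or coarse correlated equilibrium, no member gains by committing to a fixed plan. Hence
$$\mathbb EJ_i\ge\mathbb E\langle\varphi_i(y_i,g_{-i})\rangle-c_i' .$$
Sum over $S$ and apply (2) at each time and in each state. Taking the supremum over the plans gives (1).

With private types $\xi=(\xi_i)$, fix feasible plans $a_i'(\xi)$, $i\in S$, for every type profile. Let $\xi'$ be an independent copy of $\xi$. Member $i$ can sample $\xi'_{-i}$ privately and play $a_i'(\xi_i,\xi'_{-i})$. The others' equilibrium plans are independent of $(\xi_i,\xi'_{-i})$. This deviation therefore has the same expected profit as the plan $a_i'(\xi')$ evaluated against them. Sum over $S$, apply (2), and optimize $a'$ separately for each type profile.

Conversely, fix vectors $d,g,y$ and regard them as constant processes. Give investor $i$ the outputs $x\in\{0,g_i,y_i\}$ at net costs
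$$c_i(x):=H\big[\varphi_i(x,g_{-i})-\varphi_i(0,g_{-i})\big]. \tag{8}$$
All these plans give the same profit against $g_{-i}$. So $g$ is a pure equilibrium, with $J_i=H\varphi_i(y_i,g_{-i})-c_i(y_i)$. Moreover,
$$W_\gamma(S)\ge\gamma H\min(D_S,Y_S)-\sum_{i\in S}c_i(y_i).$$
Thus (1) implies (2). ∎

**Proof of Lemma 4.2.**

*Step 1: two identities.* In this step $\gamma$ and $f_1,\dots,f_m$ are arbitrary reals, with $\delta=1-\gamma$ and $\rho_k$ defined as in the statement. Put
$$\sigma_k:=\rho_k+f_{k+1}-\gamma\quad(0\le k<m),\qquad \sigma_m:=\rho_m+f_m-\gamma .$$
Then $\sigma_0=\delta-1+f_1$ and $\sigma_m=\delta-(m-1)f_m$, while $\sigma_k=\delta-kf_k+f_{k+1}$ for $0<k<m$. Telescoping gives
$$\sum_{k=0}^{m-1}\frac{\sigma_k}{k!}+\frac{\sigma_m}{(m-1)\,(m-1)!}=\delta L_m-1. \tag{9}$$

Now let $m=n$ and $\Lambda:=\sum_{k=0}^n(-1)^k\binom nk\rho_k$. For $0\le k\le n$, put $\mu_k:=s_{n-k}/k!$ and $\pi_k:=s_{n-1-k}/k!$, with $s_{-1}:=0$. These are the laws of the number of fixed points of a random permutation of $n$ and of $n-1$ objects, so each sums to $1$. They satisfy
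$$\pi_{k-1}=k\mu_k\quad(k\ge1),\qquad \mu_k-\pi_k=\frac{(-1)^{n-k}}{n!}\binom nk .$$
Consequently,
$$\sum_{k=0}^{n-1}\pi_k\sigma_k=\sum_{k=1}^n\mu_k(\rho_k+kf_k)-\gamma-\sum_{k=0}^n(\mu_k-\pi_k)\rho_k .$$
The first sum on the right equals $1-\mu_0=1-s_n$. Hence
$$\sum_{k=0}^{n-1}s_{n-1-k}\frac{\sigma_k}{k!}=\delta-s_n-\frac{(-1)^n}{n!}\Lambda. \tag{10}$$

*Step 2: proof of (4).* Return to the coefficients in the statement. In case (i), $\sigma_k=0$ for $k<m$, and (9) gives $\sigma_m=0$.

In case (ii), $\sigma_k=0$ for $k\le n-2$, and $\sigma_{n-1}=(n-1)!\,(\delta-s_n)\ge0$. Thus (10) gives $\Lambda=0$. By (9) and (3),
$$\frac{\sigma_n}{(n-1)\,(n-1)!}=\delta(L_n-1)-(1-s_n)\ge0. \tag{11}$$

So all $\sigma_k$ are nonnegative in both cases, which proves (4) for $l=k+1$. For $l=k$, inequality (4) reads
$$(k-1)f_k\le\delta. \tag{12}$$
This holds for $k=m$ because $\sigma_m\ge0$. If it holds for $k+1$, then $\sigma_k\ge0$ gives $kf_k\le\delta(k+1)/k$. Hence $(k-1)f_k\le\delta(k^2-1)/k^2$, and (12) follows by backward induction.

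Since $1/3\le s_n\le1/2$ and $L_m>e$, we have $\delta\le1/2$. Therefore $\rho_1=\delta\ge0$, and (12) gives $\rho_k\ge1-2\delta\ge0$ for $k\ge2$.

*Step 3: $f_k\ge0$.* In case (i), this follows from $e_{k-1}<L_m$.

In case (ii), suppose first that $\delta=s_n$. It suffices to show $s_ne_{n-1}\le1$. For odd $n$ this holds because $s_n<1/e$. For $n=2,4,6$ the product equals $1,\ 1,\ 8639/8640$. For $n\ge8$ we have $n+1>e^2$, so
$$s_ne_{n-1}\le\Big(\frac1e+\frac1{(n+1)!}\Big)\Big(e-\frac1{n!}\Big)\le1+\frac1{n!}\Big(\frac e{n+1}-\frac1e\Big)\le1 .$$

Suppose next that $\delta>s_n$. Then $n\ge3$ and equality holds in (11), so $f_n=\delta/(n-1)>0$. It remains to show $\delta e_{n-2}\le1$, which is equivalent to $1-s_ne_{n-2}\le L_n-e_{n-2}$. Using $e-e_{n-2}\le2/(n-1)!$, we get
$$1-s_ne_{n-2}\le\frac{e-e_{n-2}}e+\frac e{(n+1)!}\le\frac{2/e+e/12}{(n-1)!}<\frac1{(n-1)!}<L_n-e_{n-2}.$$

*Step 4: the rebates.* For $n\le4$, the table in Section 5.1 gives nonnegative solutions of (5). Let $n\ge5$. Then $11/30\le s_n\le3/8$, and hence $\delta\le3/8$. Put $v_k:=\binom nk\rho_k$. We show that $v$ is unimodal.

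For $k\le n-2$ we have $\rho_k=\gamma-f_{k+1}\le\rho_{k+1}$, by $\sigma_k=0$ and (4). So $v_k\le v_{k+1}$ for $k\le(n-1)/2$.

For $(n+1)/2\le k\le n-1$ we claim that $v_{k+1}\le v_k$, that is,
$$(n-k)\rho_{k+1}\le(k+1)\rho_k .$$

- If $k\le n-3$, then $\rho_{k+1}\le\gamma$. Also $\rho_k\ge\gamma-\delta/k\ge\gamma(k-1)/k$ by (12). Since $n-k\le k-1$, the claim follows.
- If $k\ge n-2$, the left side is at most $2$. The right side is at least $2$, because $k\ge3$ and $\rho_k\ge\rho_3\ge\gamma-\delta/3\ge1/2$.

Only the comparison at $k=n/2$ is left open, and $v$ is unimodal whichever way it goes.

Put $V_k:=v_k-v_{k-1}+\dots\pm v_0$. Up to a mode of $v$, pairing consecutive terms gives $V_k\ge0$. Since $\Lambda=0$, we also have $V_n=0$ and $V_k=v_{k+1}-v_{k+2}+\dots\pm v_n$. This gives $V_k\ge0$ from the mode on. Define
$$b_k:=\frac{V_k}{(n-k)\binom nk},\qquad0\le k<n .$$
Because $(n-k+1)\binom n{k-1}=k\binom nk$, the identity $V_k+V_{k-1}=v_k$, with $V_{-1}:=0$, is exactly (5). ∎

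**Proof of Proposition 4.3.** Let $D>0$, and read $Kf_K$ as $0$ when $K=0$. By independence, the first terms of (6) sum to $D\,\mathbb E[Kf_K]$. Moreover,
$$D\,\mathbb E[Kf_K+\rho_K]=D\,\mathbb P(K\ge1)\le\min(D,G). \tag{13}$$

In class A, (5) gives $\sum_ib_{K_i}=\rho_K$. By (13), the payments are nonnegative and sum to $\min(D,G)$. In classes B and C, (13) shows that the remainder is at least $D\,\mathbb E\rho_K\ge0$. So the lottery rule is a sharing rule.

We verify (2) for $S=N$ in classes A and B, and for arbitrary $S$ in class C. Choose numbers $0\le u_i\le\min(y_i,D)$, $i\in S\cap I$, whose sum is $\min(D_S,Y_S)$. The law of $K_i$ does not depend on the output of $i$. In class A, drop the nonnegative third term of (6). In each of the three cases we obtain
$$\sum_{i\in S}\varphi_i(y_i,g_{-i})\ \ge\ \mathbb E\Big[D_S\,\rho_K+\sum_{i\in S\cap I}u_if_{K_i+1}\Big]\ \ge\ \sum_{i\in S\cap I}u_i\,\mathbb E\big[\rho_K+f_{K_i+1}\big],$$
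where $K$ and $K_i$ are computed at $g$. Since $K_i+1\in\{K,K+1\}\cap\{1,\dots,m\}$, inequality (4) gives (2). Lemma 4.1 now gives the guarantees.

For existence, put $\Phi(g):=D\,\mathbb E[f_1+\dots+f_K]$, adding the third term of (6) in class A. For each investor, $\varphi_i-\Phi$ does not depend on $g_i$. Any maximizer of $\langle\Phi(g)\rangle-\sum_ic_i$ is therefore a pure equilibrium. The function $\Phi$ is continuous in $g$ and bounded by a constant times $D$. By dominated convergence the objective is continuous, so it has a maximizer on compact menus. ∎

**Proof of Proposition 4.5.**

*Step 1: the budget.* We show that $\sum_k\psi_k\le\min(D,G)$. By homogeneity, take $D=1$. If $G\le1$, the claim follows from $1-h_{kk}\le G$ and $F_k(g_k)\le g_k$.

Let $G>1$, and let $(w_{kj})_j$ attain $F_k(g_k)$. Since $d_k(1-h_{kk})+w_{kk}h_{kk}\le d_k$, it suffices to prove
$$Q:=\sum_k\sum_{j\ne k}w_{kj}h_{jk}\le1 .$$
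Relabel the members so that $g_1\ge g_2\ge\cdots$. If $n=2$, add a third member with no demand and no output. Put $R:=G-g_1-g_2$. Every $h_{jk}$ is at most $h_{12}=(1-R)^+$, so we may assume $R<1$.

If $g_1+g_2\le1$, then $Q\le G(1-R)\le(1+R)(1-R)\le1$.

Suppose $g_1+g_2>1$. Put
$$p:=h_{13},\qquad q:=h_{23},\qquad\Delta:=\sum_{j\ge3}d_j,\qquad u:=\min(\Delta,g_2).$$
We have $p\le h_{12}$, $p\le(1-g_2)^+$ and $q\le(1-g_1)^+$. These imply
$$p\le1-R,\qquad p+q\le1,\qquad p+u\le1. \tag{14}$$

Every pair of distinct members other than $\{1,2\}$ has $h_{jk}\le p$, and $h_{j2}\le q$ for $j\ge3$. The contributions to $Q$ are therefore at most

- $d_2(1-R)+\Delta p$ from $k=1$;
- $d_1(1-R)+uq$ from $k=2$;
- $Rp$ from all $k\ge3$ together.

Adding them and using $u\le\Delta$ and (14), we find
$$\begin{aligned}Q&\le1-R+Rp-\Delta(1-R-p)+uq\\&\le1-R+Rp-u(1-R-p)+uq\\&=1-R(1-p-u)-u(1-p-q)\ \le\ 1 .\end{aligned}$$
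Thus (7) is a sharing rule, and $\varphi_k\ge\psi_k$ at every vector of readings.

*Step 2: stability.* Fix $S,g,y$ with $\min(D_S,Y_S)>0$. For $j,k\in S$, now put
$$w_{kj}:=\frac{y_kd_j}{\max(D_S,Y_S)} .$$
Then $\sum_jw_{kj}\le y_k$ and $\sum_kw_{kj}\le d_j$, and the sum of all entries is $\min(D_S,Y_S)$. Neither $h_{kk}$ nor the function $F_k$ depends on the output of $k$. Hence, with every $h$ computed at $g$,
$$2\sum_{k\in S}\psi_k(y_k,g_{-k})\ \ge\ \sum_{j\in S}d_j(1-h_{jj})+\sum_{j,k\in S}w_{kj}h_{jk}\ \ge\ \sum_{j,k\in S}w_{kj}\,(1-h_{jj}+h_{jk}).$$
Since $h_{jk}\ge h_{jj}$, this proves (2) with $\gamma=1/2$.

Finally, payments are continuous in $g$ and bounded by $D$, so profits are continuous in the plans. By Glicksberg's theorem [19], a game with compact metric strategy sets and continuous payoffs has a mixed equilibrium. ∎

**Proof of Theorem 4.7.** Propositions 4.3 and 4.5 show that the values are attained. We prove the upper bounds.

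*Efficiency.* Let $\varphi$ be $\gamma$-efficient, and fix an allowed demand vector with $D=1$. Consider the output vector $\mathbf 1_A$, where $A$ is a uniformly random $k$-subset of $I$. Let $\bar a_k$ be the average payment to one member of $A$, and $\bar b_k$ the average payment to one member of $I\setminus A$. Let $\bar q_k$ be the average total payment to the pure consumers, which is $0$ in class A.

Put $f_k:=\bar a_k-\bar b_{k-1}$. Define $\delta,\rho_k,\sigma_k$ from $\gamma$ and these numbers, as in Step 1 of the proof of Lemma 4.2. Budget balance gives
$$\rho_k=(m-k)\bar b_k+k\bar b_{k-1}+\bar q_k,\qquad0\le k\le m. \tag{15}$$

For $k<m$, apply (2) with $S=N$, $g=\mathbf 1_A$ and $y=\mathbf 1_i$. Averaging over $A$ and $i\in I\setminus A$ gives
$$\gamma\le\bar a_{k+1}+(m-k-1)\bar b_k+k\bar b_{k-1}+\bar q_k=\rho_k+f_{k+1}.$$
For $A=I$, averaging over $i\in I$ gives
$$\gamma\le\bar a_m+(m-1)\bar b_{m-1}+\bar q_m=\rho_m+f_m .$$
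So every $\sigma_k$ is nonnegative, and (9) yields $\delta\ge1/L_m$. This proves the efficiency bounds in classes B and C. It also proves the stability bound in class C, since stability implies efficiency.

In class A, substitute (15) into $\Lambda$. The terms cancel because $(n-k)\binom nk=(k+1)\binom n{k+1}$, so $\Lambda=0$. As $0\le s_j\le1$ for every $j$, comparing (9) with (10) gives
$$0\le\delta-s_n\le\delta L_n-1 .$$
These two inequalities say exactly that $\gamma\le\gamma_n$.

*Stability in classes A and B.* Let $1,2\in I$, $d=\mathbf 1_1$ and $S=\{1,2\}$. All payments vanish at $g=0$. Inequality (2) with $(g,y)=(\mathbf 1_1,\mathbf 1_2)$ therefore gives $\varphi_2(\mathbf 1_S)\ge\gamma$. With $(g,y)=(\mathbf 1_2,\mathbf 1_1)$ it gives $\varphi_1(\mathbf 1_S)\ge\gamma$. These two payments sum to at most $1$, so $\gamma\le1/2$. ∎

**Proof of Proposition 4.8.** Divide time into $T$ slots whose indicators all have value $H/T$ under $\langle\cdot\rangle$. Take one consumer with constant demand $1$, and $T$ investors. An investor's type is a list of $\ell<T$ independent uniform slots. At zero net cost, it can produce at rate $1$ during one slot of its list.

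Knowing the types, serve the investors in order, giving each a free slot from its list when possible. Investor $i$ fails with probability at most $((i-1)/T)^\ell$. These probabilities sum to at most $T/(\ell+1)$. Hence
$$\mathbb EW_\gamma(N)\ge\gamma H\frac{\ell}{\ell+1}.$$

Under independent strategies, let $x_{ih}$ be the probability that investor $i$ produces in slot $h$. Then $x_{ih}\le\ell/T$ and $\sum_{i,h}x_{ih}\le T$. With $\kappa:=1/(1-\ell/T)$, we have $1-x_{ih}\ge e^{-\kappa x_{ih}}$. By Jensen's inequality, the expected fraction of uncovered slots is
$$\frac1T\sum_h\prod_i(1-x_{ih})\ge e^{-\kappa}.$$
Total expected profit is thus at most $H(1-e^{-\kappa})$. Choose first $\ell$ and then $T$ large enough. ∎

**Proof of Proposition 5.1.** Take $d=\mathbf 1_1$. For the first three statements, apply (2) with $S=N$.

1. With $g=0$ and $y=\mathbf 1_i$, the left side is $\beta_i$. Some $\beta_i$ is at most $1/n$.

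2. With $g=M\mathbf 1_1$ and $y=\mathbf 1_2$, the left side is $(1-\beta)/(M+1)$. Let $M\to\infty$.

3. Member $1$ receives the whole incentive whenever $g_1=1$. With $g=\mathbf 1_1$ and $y=\mathbf 1_2$, the left side is therefore $0$. Core allocations give each member its stand-alone value by definition. The Shapley value does so because the hourly game is superadditive.

4. Suppose that some rule gives such a guarantee, and use the menus (8). With $g=0$ and $y=\mathbf 1_i$, equilibrium profits are zero. This forces $W_1(N)\le0$, and so $\varphi_i(\mathbf 1_i)=1$ for every $i$. With $g=\mathbf 1_1$ and $y=\mathbf 1_2$, equilibrium profits are then zero again, which forces $\varphi_2(\mathbf 1_{\{1,2\}})=1$. Exchanging the two members gives $\varphi_1(\mathbf 1_{\{1,2\}})=1$, contradicting budget balance. ∎
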